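# The Price of Full Decentralization in Fair Cooperative Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair cooperative multi-agent reinforcement learning maximizes a welfare function of all users' utilities, often a generalized Gini function (GGF). We determine how much welfare any algorithm must lose when agents, each serving $m$ users, exchange a bounded number of rounds of messages with their neighbors. On large bounded-degree networks, every GGF with quantile-based weights falls into one of three classes. The best approximation ratio is bounded only for the maximin welfare and for GGFs within a constant factor of the utilitarian one. Otherwise it is either unbounded and $O(\log m)$, or exactly $m$. For the classical Gini welfare it is $\Theta(\sqrt{\log m})$. This rate is attained without communication by optimizing $\alpha$-fairness with $\alpha=1/2$, whereas optimizing the Gini welfare of one's neighborhood loses $\Omega(\log m)$. Finally, a global broadcast of $\Theta(\varepsilon^{-1/2})$ bits is necessary and sufficient to reach the optimal Gini welfare within $\varepsilon$. Up to a logarithmic factor, the same number suffices for every Lipschitz, concave, fair welfare function.

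## 1. Introduction

Distributed controllers for roads, networks or data centers affect many people and should treat them fairly. Zimmer et al. (2021) express this goal as the maximization of a social welfare function in cooperative multi-agent reinforcement learning (MARL). They consider two main families of welfare functions, the GGFs and $\alpha$-fairness. They also consider two training scenarios: all agents may communicate, or, in the fully decentralized scenario, only neighbors may.

Their method accepts any combination of welfare function and scenario. Their analysis bounds its suboptimality in terms of assumed estimation errors. It leaves open which notions of fairness can be achieved with local communication at all.

The difficulty is that a GGF weights a user by her rank in the whole population, which no agent observes. We quantify its effect in the problem that Zimmer et al. formulate, where each user's utility depends on one agent's policy. Our lower bounds allow unlimited samples, computation and message sizes, so no architecture or training schedule can avoid them.

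**Contributions.** We define the price of full decentralization of a welfare function (Section 3) and give simple decentralized rules (Section 4). We then prove three main results (Section 5).

- A classification of all quantile-based GGFs by their price (Theorem 5.1).
- Matching upper and lower bounds for the single-parameter Gini family, on every network (Theorem 5.2). An $\alpha$-fair learner is an optimal decentralized algorithm for these GGFs, up to a constant.
- The number of broadcast bits needed to remove the loss (Theorem 5.6).

## 2. Related Work

Welfare functions have been optimized in single-agent reinforcement learning (Siddique et al., 2020) and in MARL (Zimmer et al., 2021; Ju et al., 2024; Xu et al., 2026). Decentralized methods commonly estimate global statistics by gossip (Jiang and Lu, 2019; Wang and Xu, 2026). These works study particular algorithms. We know of no earlier lower bound for GGFs that covers all algorithms with local communication.

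In economics, it is classical that groups can be evaluated independently of one another essentially when welfare is additively separable (Debreu, 1960; Gorman, 1968). Together with scale invariance, this leads to $\alpha$-fairness (Moulin, 2003). These theorems concern exact separability and do not bound the loss when it fails. We show that this loss ranges from a constant to the largest possible factor.

In algorithm design, Papadimitriou and Yannakakis (1993) compared locally informed decision makers with a centralized optimum for linear programs. Our price is defined in the same spirit. Essaidi (2026) and Hutchcroft et al. (2026) study losses due to local information in complementary allocation and in coordination games.

The closest approximation guarantees that apply to GGFs come from simultaneous optimization (Kumar and Kleinberg, 2000; Goel and Meyerson, 2006), which Cho and Goel (2006) made distributed for bandwidth allocation. Their factors are logarithmic in the size and numerical range of the instance. Portfolios extend this line of work (Gupta et al., 2023; Kim et al., 2025). Our hedging rules use the same idea. For the Gini welfare, we improve the logarithm to its square root, with no dependence on the range, and prove that this is optimal.

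The broadcast model is due to Cummings et al. (2016), as is the idea of broadcasting regularized dual prices. We add a reduction of fairness to $O(\varepsilon^{-1/2})$ constraints and a matching lower bound. One of our constructions hides a useful action among decoys, a device used there and by Dobzinski et al. (2014).

## 3. Formalization

**Notations.** We write $[n]=\{1,\dots,n\}$, and $\log$ is in base 2. For $u\in\mathbb R_+^D$, $u^\downarrow$ is $u$ sorted in decreasing order, and $R_u(t)=|\{k:u_k>t\}|$.

### 3.1 Multi-Agent Reinforcement Learning

There are $N$ agents and $D=Nm$ users. Agent $i$ serves a set $I_i$ of $m$ users, and these sets partition $[D]$. Each agent controls its own finite discounted Markov decision process (MDP), with rewards in $[0,1]^{I_i}$. A user's utility is her expected discounted reward multiplied by $1-\gamma$. The utility vector thus has the form
$$J(\pi)=\big(J_{I_1}(\pi_1),\dots,J_{I_N}(\pi_N)\big),$$
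as in the problem statement of Zimmer et al. (2021).

The vectors that agent $i$ can achieve form a polytope $K_i\subseteq[0,1]^{I_i}$, each point of which is attained by a stationary policy (Puterman, 1994). An *instance* is a choice of the $N$ MDPs. Our lower bounds use one-state MDPs, so they also apply to any richer model that contains these.

### 3.2 Fairness Formulation

Let $W:\{0,\dots,D\}\to\mathbb R_+$ be convex with $W(0)=0$. The GGF (Weymark, 1981) that gives total weight $W(k)$ to the $k$ best-off users is
$$G(u)=\sum_{k=1}^D\big(W(k)-W(k-1)\big)u^\downarrow_k=\int_0^\infty W(R_u(t))\,dt. \tag{1}$$

To use one notion of fairness for all population sizes, we take $W(k)=g(k/D)$, where $g:[0,1]\to[0,1]$ is convex, $g(0)=0$ and $g(1)=1$. We call this GGF *quantile-based* and denote it by $G_g$. Standard examples are:

- the utilitarian welfare, $g(s)=s$;
- the maximin welfare, $g(s)=0$ for $s<1$;
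- the mean utility of the worst-off fraction $1-s_0$, $g(s)=(s-s_0)_+/(1-s_0)$;
- the single-parameter Gini family $G_\delta$, $g(s)=s^\delta$ with $\delta>1$ (Donaldson and Weymark, 1980).

The *classical Gini welfare* $G_2$ is the mean utility times one minus the Gini index. We call $g$ *doubling* if, for some $C$, we have $g(2s)\le Cg(s)$ for all $s\le1/2$. A doubling $g$ is positive on $(0,1]$.

For $\alpha\in(0,1)$, $\alpha$-fairness (Mo and Walrand, 2000) amounts to maximizing $\sum_k u_k^{1-\alpha}$.

### 3.3 Problem Statement

The agents are the vertices of a known communication graph $H$. An algorithm has *radius* $r$ if each agent's policy is a function of its identity, the MDPs within distance $r$, and a shared random seed independent of the instance. This covers every learning method that uses at most $r$ rounds of communication between neighbors.

For a welfare function $\phi$, let $\mathrm{OPT}=\max_\pi\phi(J(\pi))$. The *price of full decentralization* $\rho_r(\phi,H,m)$ is the infimum of the numbers $\rho$ for which some algorithm of radius $r$ satisfies
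$$\rho\cdot\mathbb E\,\phi(J)\ge \mathrm{OPT}\qquad\text{on every instance.}$$

A set of agents is *$r$-separated* if its pairwise distances exceed $r$. We write $n_r$ for the largest size of such a set.

## 4. Solution Method

### 4.1 The α-Fair Surrogate

To optimize $G_\delta$, set $p=1/\delta$ and $\alpha=1-p$. In the *$\alpha$-fair rule*, each agent ignores its neighbors and selects
$$x^i=\arg\max_{u\in K_i}\sum_{k\in I_i}u_k^{\,p}. \tag{2}$$

Suppose $x$ maximizes $\sum_k x_k^p$ over a convex set containing $y$. The derivative at $x$ toward $y$ is nonpositive. Hence $y_k=0$ whenever $x_k=0$, and
$$\sum_{k:\,x_k>0}y_k\,x_k^{p-1}\le\sum_k x_k^p. \tag{3}$$

The following short argument shows why a square root appears. It applies to any convex set of utilities, including that of a coupled system under central control.

**Proposition 4.1.** *If $x$ maximizes $\sum_k\sqrt{x_k}$ over a convex set $K\subseteq\mathbb R_+^D$, then $G_2(y)\le2\sqrt{1+\ln D}\;G_2(x)$ for all $y\in K$.*

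*Proof.* Number the users so that $x$ is nonincreasing, and let $\Gamma=D^2G_2(x)=\sum_k(2k-1)x_k$. Then $k^2x_k\le\Gamma$ for all $k$. The rearrangement inequality, (3) and the Cauchy–Schwarz inequality give
$$D^2G_2(y)\le\sum_k(2k-1)y_k\le2\sqrt\Gamma\sum_{x_k>0}\frac{y_k}{\sqrt{x_k}}\le2\sqrt\Gamma\sum_k\sqrt{x_k}\le2\Gamma\Big(\sum_{k=1}^D\frac1{2k-1}\Big)^{1/2}.\qquad\square$$

For independent agents, a finer argument replaces $D$ by $m$ (Lemma A.2).

### 4.2 Hedging

Two further rules need no communication.

- *Uniform hedging.* For each of its users, the agent finds a point of $K_i$ that is best for that user. It plays the average of these $m$ points.
- *Dyadic hedging.* For each power of two $k\le m$, the agent finds a point of $K_i$ that maximizes the $k$-th largest coordinate. It plays the average of these $\lfloor\log m\rfloor+1$ points.

### 4.3 Communication

To measure the global information that agents lack, we also allow a coordinator who knows the instance to broadcast one $b$-bit message. Each agent's policy may then depend on this message as well. We count only the broadcast, not the cost of informing the coordinator. The *additive loss* of such a protocol is the supremum over instances of $\mathrm{OPT}-\mathbb E\,\phi(J)$.

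## 5. Theoretical Analysis

We state the results here and prove them in Appendices A and B.

**Theorem 5.1 (Classification).** *Fix $g$, a radius $r$, and graphs $H_N$ on $N$ agents with uniformly bounded degree. Let $\rho^-(m)$ and $\rho^+(m)$ be the lower and upper limits of $\rho_r(G_g,H_N,m)$ as $N\to\infty$.*

1. *If $g'(0)>0$, then $\rho^+(m)\le1/g'(0)$. For the maximin welfare, $\rho^+(m)=1$.*
2. *If $g'(0)=0$ and $g$ is doubling, then $\rho^-(m)\to\infty$ and $\rho^+(m)=O(\log m)$ as $m\to\infty$. For some such $g$, $\rho^-(m)=\Omega(\log m)$.*
3. *In every other case, $\rho^-(m)=\rho^+(m)=m$ for all $m$.*

*All the upper bounds are attained without communication.*

The condition $g'(0)>0$ means that $G_g$ is within a constant factor of the mean utility. Apart from maximin, therefore, no GGF that departs further from utilitarianism has a bounded price. There is also a gap: no growth rate lies strictly between logarithmic and linear. The mean of the worst-off fraction is in the third class, where nothing improves on uniform hedging in the worst case.

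For the Gini family, we obtain the rate on every finite network.

**Theorem 5.2 (Gini family).** *Let $\delta>1$ and $\alpha=1-1/\delta$. There are constants $c_\delta,C_\delta>0$ such that the following hold for all $H$, $r$ and $m$.*

1. $\rho_r(G_\delta,H,m)\ge c_\delta\min\{n_r^{\delta-1},(\log 2m)^\alpha\}$.
2. *The $\alpha$-fair rule obtains at least $\mathrm{OPT}/\big(C_\delta(\log 2m)^\alpha\big)$.*
3. $\rho_{2r}(G_\delta,H,m)\le n_r^{\delta-1}$.

Up to constants and a factor two in the radius, the price of the classical Gini welfare is thus
$$\min\big\{n_r,\sqrt{\log 2m}\big\}.$$
A connected graph has $n_r\ge\operatorname{diam}(H)/(r+1)$. A ratio independent of $m$ therefore requires a number of rounds proportional to the diameter.

The $\alpha$-fair rule can be implemented by any single-agent learner.

**Corollary 5.3.** *Suppose each agent learns a policy whose expected suboptimality in (2) is at most $m\varepsilon$. Then*
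$$\mathbb E\,G_\delta(J)\ge\frac{\mathrm{OPT}}{C_\delta(\log2m)^\alpha}-\delta\sqrt{\frac{2\varepsilon}{p\alpha}}.$$

The more obvious approach, which applies the target welfare function locally, is quadratically worse.

**Proposition 5.4.** *Suppose each agent plays its part of a joint policy that maximizes the classical Gini welfare of the users within distance $r$. On some instance, this loses a factor of at least $\min\{n_r,\lfloor\log m\rfloor\}/8$.*

The experiments of Zimmer et al. (2021) give weight $2^{-k}$ to the $k$-th worst-off user. These weights are not quantile-based, but they behave like the third class.

**Proposition 5.5.** *For these weights, if $T=\lfloor n_r/(2m)\rfloor\ge1$, then*
$$\frac{m}{1+6\cdot2^{-T}}\le\rho_r(G,H,m)\le m.$$

The instances behind these ratios can have small optimal welfare. Our last theorem concerns additive loss, and its lower bound needs only two users per agent.

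**Theorem 5.6 (Broadcast).** *Let $\varepsilon\in(0,1/2]$. All implied constants below are absolute.*

1. *Let $\phi$ be concave, symmetric and nondecreasing on $[0,1]^D$, with $|\phi(u)-\phi(v)|\le\Lambda\|u-v\|_1/D$. A broadcast of $O(\varepsilon^{-1/2}\log(1/\varepsilon))$ bits gives additive loss at most $4\Lambda\varepsilon$, with radius zero.*
2. *For $G_2$, a broadcast of $O(\varepsilon^{-1/2})$ bits gives additive loss at most $\varepsilon$, with radius zero.*
3. *For $G_2$ and $m=2$, if $n_r\ge12(b+1)$, every protocol with radius $r$ and $b$ bits has additive loss $\Omega\big((n_r/N)^2/(b+1)^2\big)$.*

For bounded degree and fixed radius, $n_r/N$ is bounded below. On large networks, $\Theta(\varepsilon^{-1/2})$ bits are then necessary and sufficient for the Gini welfare. Up to a logarithm, no welfare function in part 1 with bounded $\Lambda$ needs more.

## 6. Conclusion

The choice of welfare function determines what fully decentralized agents can achieve. In the model studied here, $\alpha$-fairness needs no communication. Every quantile-based GGF other than maximin and the nearly utilitarian ones has an unbounded price. For the Gini welfare, the best local strategy up to a constant is $\frac12$-fairness, and doing better requires global information.

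Two questions remain. Apart from Proposition 4.1, our upper bounds assume independent dynamics, and coupling may add a further loss. We also have not classified welfare functions outside the GGF family.

## A. Analysis of the Price

### A.1 Preliminaries

By the rearrangement inequality, $G(u)$ is the minimum weighted sum of utilities over all assignments of the weights in (1) to users. So $G$ is concave, symmetric, nondecreasing and positively homogeneous. It is linear on vectors that are sorted by a common order of the users.

The function $g$ is nondecreasing, and it is continuous on $[0,1)$. We set $\eta(s)=g(s)/s$ on $(0,1]$, with $\eta(0)=0$ and $\eta(s)=1$ for $s>1$. Then $\eta$ is nondecreasing and $\eta(0+)=g'(0)$.

In a one-state MDP, we call the actions *options*. The utility vector is the average of their reward vectors under the policy. An *idle* agent has a single option with zero reward.

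### A.2 Upper Bounds

**Lemma A.1.** *Uniform hedging has ratio at most $m$ for every GGF. If $g$ is doubling with constant $C$, dyadic hedging has ratio at most $C(\lfloor\log m\rfloor+1)$ for $G_g$.*

*Proof.* Let $x$ be the output and let $y$ be feasible. Uniform hedging gives $x\ge y/m$ coordinatewise.

For dyadic hedging, let $L=\lfloor\log m\rfloor+1$. Suppose $R\ge1$ users of some agent have $y$-utility above $t$, and let $k$ be the largest power of two at most $R$. The point selected for $k$ has at least $k>R/2$ coordinates above $t$. Summing over agents gives $R_x(t/L)\ge R_y(t)/2$. Hence $W(R_y(t))\le C\,W(R_x(t/L))$, and we integrate using (1). $\square$

**Lemma A.2.** *If $x$ is given by (2) and $y$ is feasible, then $G_\delta(y)\le C_\delta(\log2m)^\alpha G_\delta(x)$.*

*Proof.* Let $\Phi(u)=\big(\int_0^\infty R_u(t)^\delta dt\big)^{p}=D\,G_\delta(u)^p$. By Minkowski's inequality, $\Phi$ is subadditive on vectors with disjoint supports.

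*Step 1: a dyadic description.* We use the standard discretization of a Lorentz norm. A positive number has *level* $l\in\mathbb Z$ if it lies in $(2^{l-1},2^l]$. Let $\mu_l(u)$ count the coordinates of $u$ at level $l$, and let $a_l(u)$ be the sum of their $p$-th powers. Then
$$2^{(l-1)p}\mu_l\le a_l\le2^{lp}\mu_l .$$
We have $R_u(t)^\delta\ge\sum_l\mu_l^\delta\,\mathbf 1[t<2^{l-1}]$. For $t\in[2^{l-1},2^l)$, we also have
$$R_u(t)\le\sum_{d\ge0}\mu_{l+d}\le2^{-(l-1)p}\sum_{d\ge0}2^{-dp}a_{l+d}.$$
Write $\|\cdot\|$ for the $\ell^\delta(\mathbb Z)$ norm and put $\kappa=1/(1-2^{-p})$. Integrating these two bounds gives
$$\tfrac12\|a(u)\|\le\Phi(u)\le\kappa\|a(u)\|. \tag{4}$$

*Step 2: three kinds of users.* By (3), we may discard agents with $x^i=0$. For the others, let $t_i=\max_{k\in I_i}x_k$, let $\tau_i$ be its level, and let $Z_i=\sum_{k\in I_i}x_k^p$. Put
$$h=\lceil\delta\log2m\rceil,\qquad\lambda=h^\alpha,$$
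so that $2^{hp}\ge2m$. Write $y=y'+y''+y'''$ with disjoint supports. A positive coordinate $y_k$, with $k\in I_i$, goes

- to $y'$ if $y_k\le\lambda x_k$;
- otherwise to $y''$ if its level is at most $\tau_i-h$;
- otherwise to $y'''$.

Clearly $\Phi(y')\le\lambda^p\Phi(x)$.

At most $\mu_j(x)$ agents have $\tau_i=j$. Therefore
$$a_l(y'')\le m2^{lp}\sum_{d\ge h}\mu_{l+d}(x)\le\sum_{d\ge h}m2^{-(d-1)p}a_{l+d}(x).$$
The coefficients sum to at most $\kappa$, so $\|a(y'')\|\le\kappa\|a(x)\|$.

*Step 3: the remaining users.* On the support of $y'''$, we have $y_k^{p-1}\le(\lambda x_k)^{p-1}$. Applying (3) to agent $i$ gives
$$\sum_{k\in I_i}(y'''_k)^p\le\lambda^{p-1}Z_i. \tag{5}$$
It also gives $y_k\le Z_ix_k^{1-p}\le mt_i$. So the positive coordinates of $y'''$ in $I_i$ have levels within $h$ of $\tau_i$.

The coordinates of $x^i$ at levels below $\tau_i-h$ are less than $2^{-h}t_i$. They contribute at most $m2^{-hp}t_i^p\le Z_i/2$ to $Z_i$. At least half of $Z_i$ thus comes from levels in $[\tau_i-h,\tau_i]$.

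Partition $\mathbb Z$ into blocks $B$ of $h$ consecutive levels. Let $B^+$ consist of the $5h$ levels within distance $2h$ of $B$. Summing (5) over the agents that have a coordinate of $y'''$ at a level in $B$ yields
$$\sum_{l\in B}a_l(y''')\le2\lambda^{p-1}\sum_{l\in B^+}a_l(x).$$
Each level belongs to five sets $B^+$. By Hölder's inequality,
$$\|a(y''')\|^\delta\le\sum_B\Big(\sum_{l\in B}a_l(y''')\Big)^\delta\le(2\lambda^{p-1})^\delta\,(5h)^{\delta-1}\cdot5\|a(x)\|^\delta .$$
That is, $\|a(y''')\|\le10\lambda^{p-1}h^\alpha\|a(x)\|=10\lambda^p\|a(x)\|$.

Adding the three parts and using (4), we get $\Phi(y)\le23\kappa^2\lambda^p\Phi(x)$. Hence $G_\delta(y)\le(23\kappa^2)^\delta h^\alpha G_\delta(x)$. $\square$

### A.3 Two Lower-Bound Constructions

In the first construction, an agent does not know how many others face the same choice.

**Lemma A.3.** *Consider any GGF. Let $Q$ be a possibly empty set of $q$ agents with $W(qm)=0$, and let $P$ be an $r$-separated set disjoint from $Q$. For $a,j\in[M]$, choose integers $1\le\nu_a\le|P|$ and $k_j\in[m]$, and reals $\ell_j>0$. Set $V_{aj}=\ell_jW(qm+\nu_ak_j)$, and assume that $V_{aa}>0$ for all $a$. Then*
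$$\rho_r\ge\frac{M}{\max_j\sum_aV_{aj}/V_{aa}}. \tag{6}$$

*Proof.* Rescale so that every $\ell_j\le1$. All users of agents in $Q$ have utility one. In scenario $a$, a uniformly random set of $\nu_a$ agents of $P$ is *active*, and all other agents outside $Q$ are idle. An active agent has $M$ options. Option $j$ gives $\ell_j$ to its first $k_j$ users and zero to the rest.

If all active agents play $j$, the welfare is $V_{aj}$ by (1). In particular, $\mathrm{OPT}\ge V_{aa}$. These $M$ utility vectors are sorted by a common order. So if all active agents play the same distribution $\theta$, the welfare is $\sum_j\theta_jV_{aj}$.

An active agent $i$ has the same view in every scenario. Its expected action distribution $\theta^i$ is therefore fixed. By concavity and symmetry, the expected welfare can only increase if we take expectations over the seed and then average the distributions of the active agents.

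Let $\bar\theta$ be the average of $\theta^i$ over $P$. The expected welfare in scenario $a$ is then at most $\sum_j\bar\theta_jV_{aj}$. An algorithm with ratio $\rho$ must satisfy $1\le\rho\sum_j\bar\theta_jV_{aj}/V_{aa}$ for every $a$. Summing over $a$ proves (6). $\square$

In the second construction, the agents have a good option in common but cannot identify it.

**Lemma A.4.** *Suppose $g$ is doubling with constant $C$, and $g(st)\le Cg(s)g(t)$ for all $s,t\in[0,1]$. Let $n,L\ge1$ be integers with $n\le n_r$ and $2^{L+1}\le m$. Then*
$$\frac1{\rho_r}\le C^3\Big(\frac nL\sum_{d=0}^{L-1}\eta(2^{-d})+27\sum_{t\ge1}e^{-t/2}\eta(t/n)\Big). \tag{7}$$

*Proof.* *The instance.* Take $n$ agents that are $r$-separated, and make all others idle. Each chosen agent has disjoint groups of $2^j$ users, for $j=0,\dots,L-1$. Option $j$ gives $W(n)/W(n2^j)\le1$ to each user of group $j$ and zero to the others.

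Draw $j^*$ uniformly from $\{0,\dots,L-1\}$. The set $A_i$ of options available to agent $i$ contains $j^*$, and contains each other index independently with probability $1/n$. If all agents play $j^*$, the welfare is $W(n)$. So $\mathrm{OPT}\ge W(n)$.

*Bounding the welfare.* Let $\theta_{ij}$ be the probability with which agent $i$ plays $j$. It depends only on $A_i$ and the seed. Define
$$c_l=|\{i:l\in A_i\}|,\qquad B_j=\sum_{l\le j}2^lc_l,\qquad z_j=\frac{B_j}{n2^{j+1}}\le1 .$$
Assign the weights in increasing order: first to the available groups with index $0$, then to those with index $1$, and so on. The remaining users have utility zero.

Since $2B_j\le n2^{j+2}\le D$, a user in an available group $j$ receives weight at most
$$W(B_j)-W(B_j-1)\le\frac{W(2B_j)}{B_j}\le\frac{Cg(z_j)W(n2^{j+2})}{B_j}\le\frac{C^3\eta(z_j)W(n2^j)}{n2^{j+1}}.$$
The three inequalities use convexity, the product hypothesis and doubling, respectively. Any assignment of weights bounds $G_g$ from above, so
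$$G_g(J)\le C^3W(n)\cdot\frac1n\sum_i\sum_{j\in A_i}\theta_{ij}\,\eta(z_j). \tag{8}$$

*Taking expectations.* Fix $i$, condition on $A_i$ and the seed, and take $j\in A_i$. Write $z_j=(X+Y/n)/2$, where
$$X=2^{j^*-j}\,\mathbf 1[j^*\le j],\qquad Y=\sum_{l\le j,\;l\ne j^*}2^{l-j}c_l .$$
Then $\eta(z_j)\le\eta(X)+\eta(Y/n)$.

The likelihood of $A_i$ is the same for every value of $j^*$ in $A_i$. Thus $j^*$ is conditionally uniform on $A_i$, and
$$\mathbb E\,\eta(X)\le\frac1{|A_i|}\sum_{d=0}^{L-1}\eta(2^{-d}).$$

Conditionally on $j^*$ as well, each $c_l$ with $l\ne j^*$ is at most one plus a $\mathrm{Bin}(n-1,1/n)$ variable. Hence $\mathbb E\,e^{c_l}\le e^e<16$. The coefficients of the $c_l$ in $Y/2$ sum to less than one, so Jensen's inequality gives $\mathbb E\,e^{Y/2}\le16$. It follows that $\Pr(Y\ge t-1)\le27e^{-t/2}$, and
$$\mathbb E\,\eta(Y/n)\le27\sum_{t\ge1}e^{-t/2}\eta(t/n).$$

Neither bound depends on $j$, and $\sum_j\theta_{ij}=1$. Finally, $|A_i|-1$ is $\mathrm{Bin}(L-1,1/n)$, which gives $\mathbb E[1/|A_i|]\le n/L$. Substituting in (8) proves (7). $\square$

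### A.4 Proof of Theorem 5.1

**Upper bounds.** If $g'(0)>0$, then $g'(0)s\le g(s)\le s$. So $G_g$ lies between $g'(0)$ times the mean utility and the mean utility. It suffices for each agent to maximize the total utility of its users. For maximin, each agent maximizes its own minimum. Lemma A.1 gives the upper bounds in parts 2 and 3.

**A limiting form of Lemma A.3.** Assume from now on that $g$ is not maximin, so that $s_0=\sup\{s:g(s)=0\}<1$. Let $B$ bound the size of every ball of radius $r$ in the graphs $H_N$, and put $\beta=(1-s_0)/(2B)$. By greedy selection, any set of at least $(1-s_0)N$ agents contains an $r$-separated set of size at least $\beta N$.

Choose $\bar q\in[0,s_0]$ and $\lambda_a\in(0,\beta]$. Apply Lemma A.3 with $q=\lfloor\bar qN\rfloor$ and $\nu_a=\lfloor\lambda_aN\rfloor$. By continuity of $g$ on $[0,1)$, inequality (6) holds for $\rho^-(m)$ with
$$V_{aj}=\ell_j\,g(\bar q+\lambda_ak_j/m), \tag{9}$$
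provided that the diagonal entries are positive. We take $\bar q=0$ unless stated otherwise.

**Part 2: the price is unbounded.** Suppose first that $g(st)/(g(s)g(t))$ is bounded on $(0,1]^2$. Then Lemma A.4 applies to any fixed $n$ and $L$, once $m$ and $N$ are large. Since $\eta(0+)=0$, the second term of (7) tends to zero as $n\to\infty$, by dominated convergence. For fixed $n$, the first term tends to zero as $L\to\infty$. Hence $\rho^-(m)\to\infty$.

Suppose instead that this ratio is unbounded, and fix $\epsilon>0$. We construct arbitrarily many triples $(\lambda_a,b_a,\ell_a)\in(0,\beta]\times(0,1]\times(0,\infty)$ such that $U_{aj}=\ell_jg(\lambda_ab_j)$ satisfies
$$U_{aj}\le\epsilon\,U_{aa}\qquad\text{for }j\ne a .$$

Start from $(\beta,1,1)$. Given some triples, let $\mu=\min_aU_{aa}$ and $\ell^*=\max_j\ell_j$. Choose $\lambda,b\in(0,1]$ with
$$\frac{g(\lambda b)}{g(\lambda)g(b)}>\max\Big\{\frac{\ell^*}{\epsilon^2\mu},\frac1{g(\beta)}\Big\}.$$
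The left side is at most $1/g(\lambda)$, so $\lambda<\beta$. Set $\ell=\epsilon\mu/g(b)$. For all earlier indices $a$ and $j$,
$$\ell\,g(\lambda_ab)\le\epsilon\mu\le\epsilon U_{aa},\qquad \ell_j\,g(\lambda b_j)\le\ell^*g(\lambda)\le\epsilon\,\ell\,g(\lambda b).$$
So $(\lambda,b,\ell)$ can be added.

Take $M$ such triples and $k_j=\lceil b_jm\rceil$. As $m\to\infty$, the matrix (9) tends to $U$. Hence $\liminf_m\rho^-(m)\ge M/(1+M\epsilon)$. Since $M$ and $\epsilon$ are arbitrary, $\rho^-(m)\to\infty$.

**Part 2: the logarithm is attained.** Let $\omega$ be a positive continuous function on $(0,1]$ that is alternately constant and proportional to $t$ on the intervals $[2^{-(k+1)^2},2^{-k^2}]$, $k\ge0$. Normalize it so that $g(s)=\int_0^s\omega$ satisfies $g(1)=1$.

The function $\omega$ is nondecreasing, $\omega(0+)=0$, and $\omega(t)/t$ is nonincreasing. So $g$ is convex, $g'(0)=0$, $g(2s)\le4g(s)$, and $s\omega(s)/2\le g(s)\le s\omega(s)$.

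For each $m\ge2$, there is a breakpoint $s\le\beta/m$ with $\omega(zs)=\min(z,1)\,\omega(s)$ for all $z\in[1/m,m]$. On this range, $g(zs)\le2z\min(z,1)g(s)$. In (9), take
$$M=\lfloor\log m\rfloor,\qquad k_j=2^j,\qquad\ell_j=2^{-3j/2},\qquad\lambda_a=ms2^{-a}.$$
Then $V_{aj}/V_{aa}\le2\cdot2^{-|j-a|/2}$, which gives $\rho^-(m)\ge\lfloor\log m\rfloor/11$.

**Part 3 when $s_0>0$.** Let $\xi=\min\{s_0,\beta/(2m)\}$ and $T>1$. In (9), take
$$M=m,\qquad\bar q=s_0-\xi,\qquad k_j=j,\qquad\ell_j=T^{-j},\qquad\lambda_a=\frac{\xi m}{a-1/2}.$$
Then $V_{aj}=0$ for $j<a$, and $V_{aa}>0$. For $j>a$, we have $V_{aj}/V_{aa}\to0$ as $T\to\infty$. Hence $\rho^-(m)\ge m$.

**Part 3 when $s_0=0$.** Here $g$ is positive on $(0,1]$ and not doubling. We claim that for every $v$ with $2^vg(\beta/(2m))>1$, there is $s\in(0,\beta/m]$ such that
$$g(zs)\le z^vg(s)\qquad\text{for all }z\in[1/m,m]. \tag{10}$$

The ratio $g(2t)/g(t)$ is unbounded and is at most $1/g(t)$, so it is unbounded near zero. Choose $t\le\beta/(2m)$ with $g(2t)\ge(2m)^vg(t)$. Let $s$ maximize $\psi(x)=g(x)/x^v$ on $[t,\beta]$.

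- For $x\in[t/m,t]$, we have $\psi(x)\le g(t)(m/t)^v\le\psi(2t)$. So $s$ maximizes $\psi$ on all of $[t/m,\beta]$.
- For $x\in[\beta/m,\beta]$, we have $\psi(x)\le(m/\beta)^v<\psi(\beta/(2m))$. So $s<\beta/m$.

Thus $[s/m,ms]\subseteq[t/m,\beta]$, which proves (10).

For large $T$ and each $a\in[m]$, let $s_a$ satisfy (10) with $v_a=2T(1+\ln a)$. In (9), take
$$M=m,\qquad k_j=j,\qquad\ell_j=e^{-T(1+\ln j)^2},\qquad\lambda_a=ms_a/a.$$
Then
$$\frac{V_{aj}}{V_{aa}}\le\frac{\ell_j}{\ell_a}\Big(\frac ja\Big)^{v_a}=e^{-T\ln^2(j/a)}.$$
Letting $T\to\infty$ gives $\rho^-(m)\ge m$. $\square$

### A.5 Proofs of Theorem 5.2 and the Related Statements

*Proof of Theorem 5.2.* For $m<4$, part 1 follows from $\rho_r\ge1$. Otherwise, apply Lemma A.4 with
$$C=2^\delta,\qquad L=\lfloor\log m\rfloor-1,\qquad n=\min\{n_r,\lfloor L^{1/\delta}\rfloor\}.$$
Since $\eta(s)\le s^{\delta-1}$, we obtain $1/\rho_r=O_\delta(n/L+n^{1-\delta})$. As $n^\delta\le L$, this is $O_\delta(n^{1-\delta})$, which proves part 1.

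Part 2 is Lemma A.2.

For part 3, take a maximal $r$-separated set and attach each agent to a member within distance $r$. This gives at most $n_r$ cells, each of diameter at most $2r$ in $H$. Let $R_c(t)$ count the users of cell $c$ with utility above $t$. With radius $2r$ and a fixed tie-breaking rule, the agents of each cell can jointly maximize $\int R_c^\delta$. The claim follows from
$$\sum_cR_c^\delta\le\Big(\sum_cR_c\Big)^\delta\le n_r^{\delta-1}\sum_cR_c^\delta.\qquad\square$$

*Proof of Corollary 5.3.* The function $t^p$ is $p\alpha$-strongly concave on $[0,1]$. If $x$ is given by (2), then $\mathbb E\|J-x\|_2^2\le2D\varepsilon/(p\alpha)$. Every weight of $G_\delta$ is at most $\delta/D$, so $|G_\delta(J)-G_\delta(x)|\le\delta\|J-x\|_2/\sqrt D$. Take expectations and apply Lemma A.2. $\square$

*Proof of Proposition 5.4.* Assume $m\ge2$, since otherwise there is nothing to prove. Take $n=\min\{n_r,\lfloor\log m\rfloor\}$ agents that are $r$-separated, numbered $1,\dots,n$, and make the others idle. Agent $i$ has two options. One gives $1$ to its first user. The other gives $2\cdot4^{-i}$ to each of its first $2^i$ users.

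The options are sorted by a common order, and their local values of $\int R^2$ are $1$ and $2$. So every agent plays the second. Then $R_J(t)<2^{i+1}$, where $i$ is the largest index with $t<2\cdot4^{-i}$. Hence
$$D^2G_2(J)\le\sum_{i=1}^n2\cdot4^{-i}\cdot4^{i+1}=8n.$$
If every agent plays the first option, this quantity equals $n^2$. $\square$

*Proof of Proposition 5.5.* The upper bound is Lemma A.1. For these weights, $W(k)=2^{-D}(2^k-1)$. Apply Lemma A.3 with $Q=\emptyset$, $M=m$, $k_j=j$, $\ell_j=2^{-Tj^2}$ and $\nu_a=2Ta$. Then $V_{aj}/V_{aa}\le\frac43\,2^{-T(j-a)^2}$. The denominator of (6) is therefore at most
$$1+\tfrac83\sum_{d\ge1}2^{-Td^2}\le1+6\cdot2^{-T}.\qquad\square$$

## B. Analysis of Broadcast Protocols

### B.1 Proof of Theorem 5.6, Part 1

For a vector $u$ of any length, let $F_u(\tau)$ be the average of $\min(u_k,\tau)$ over its coordinates. This quantity is concave in $\tau$, and concave and nondecreasing in $u$.

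**Lemma B.1.** *Let $x,y\in[0,1]^D$ and $\xi\ge0$. If $F_x\ge F_y-\xi$ on $[0,1]$, then $\phi(x)\ge\phi(y)-\Lambda\xi$.*

*Proof.* Set $x'_k=\max(x_k,c)$, where $c\in[0,1]$ is as large as possible subject to $\|x'-x\|_1\le D\xi$. For $\tau\le c$, we have $F_{x'}(\tau)=\tau\ge F_y(\tau)$. For $c<\tau\le1$, the constraint is tight and $F_{x'}(\tau)=F_x(\tau)+\xi\ge F_y(\tau)$.

The sum of the $k$ smallest coordinates of $u$ equals $\max_{\tau\in[0,1]}\{DF_u(\tau)-(D-k)\tau\}$. Each of these sums is therefore at least as large for $x'$ as for $y$. By the standard characterization of weak majorization (Marshall et al., 2011), $x'$ dominates a convex combination of permutations of $y$. Hence $\phi(y)\le\phi(x')\le\phi(x)+\Lambda\xi$. $\square$

*Choosing the constraints.* After decreasing $\varepsilon$ by a bounded factor, we may assume that $\varepsilon=1/q^2$ for an integer $q$. Let $y$ be an optimal utility vector rounded down to multiples of $\varepsilon$. Then $\phi(y)\ge\mathrm{OPT}-\Lambda\varepsilon$.

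Take as *knots* the numbers $j/q$ and $\min\{t\ge0:R_y(t)/D\le j/q\}$, for $j=0,\dots,q$. There are $k\le2q+2$ knots $\tau_1,\dots,\tau_k$, all multiples of $\varepsilon$.

Consecutive knots are at most $1/q$ apart. Between them, the slope $R_y/D$ of $F_y$ varies by at most $1/q$. So the linear interpolation of $F_y$ at the knots is within $\varepsilon$ of $F_y$.

*Choosing the prices.* This step follows the regularization idea of Cummings et al. (2016). Agent $i$ knows the compact convex set
$$\mathcal Z_i=\{z\in[0,1]^k:\text{ some }u\in K_i\text{ has }F_u(\tau_l)\ge z_l\text{ for all }l\}.$$
Let $z^*=(F_y(\tau_l))_l$. The coordinator minimizes
$$\frac1N\sum_i\|z^i\|_2^2+\frac k{\varepsilon^2}\|\bar z-z^*\|_2^2\qquad\text{over }z^i\in\mathcal Z_i,$$
where $\bar z$ is the average of the $z^i$.

The choice $z^i=(F_{y_{I_i}}(\tau_l))_l$ is feasible and has $\bar z=z^*$, so its value is at most $k$. The minimizer therefore satisfies $\|\bar z-z^*\|_2\le\varepsilon$. Its first-order conditions say that each $z^i$ is the Euclidean projection onto $\mathcal Z_i$ of the same vector
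$$\lambda=\frac k{\varepsilon^2}(z^*-\bar z),\qquad\|\lambda\|_2\le k/\varepsilon.$$

*The protocol.* The coordinator broadcasts the knots and $\lambda$, rounded to multiples of $\varepsilon/k$. This takes $O(k\log(1/\varepsilon))$ bits. Each agent projects the rounded vector onto $\mathcal Z_i$. It then plays a point $x^i\in K_i$ that witnesses the membership of this projection in $\mathcal Z_i$.

Projections are 1-Lipschitz, so $F_x\ge F_y-2\varepsilon$ at every knot. Since $F_x$ is concave, $F_x\ge F_y-3\varepsilon$ on $[0,1]$. Lemma B.1 gives $\phi(x)\ge\mathrm{OPT}-4\Lambda\varepsilon$. $\square$

### B.2 Proof of Theorem 5.6, Part 2

Let $y$ be optimal. Write $S_u=R_u/D$ and $U(t)=2\int_0^tS_y$. Integrating $S_x^2\ge S_y^2+2S_y(S_x-S_y)$ gives, for every $x\in[0,1]^D$,
$$G_2(x)\ge G_2(y)+\frac1D\sum_k\big(U(x_k)-U(y_k)\big). \tag{11}$$

The function $U$ is concave and 2-Lipschitz on $[0,1]$, with $U(0)=0$. By Bronshtein (1976), this class of functions has an $(\varepsilon/2)$-net in the uniform norm of size $\exp(O(\varepsilon^{-1/2}))$.

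The coordinator names an element $\tilde U$ of the net within $\varepsilon/2$ of $U$. Each agent maximizes $\sum_{k\in I_i}\tilde U(x_k)$ over $K_i$. The last term of (11) is then at least $-\varepsilon$. $\square$

### B.3 Proof of Theorem 5.6, Part 3

*The instance.* Let $q=6(b+1)$ and $\nu=\lfloor n_r/(2q)\rfloor\ge n_r/(4q)$. From an $r$-separated set, form cells $j=0,\dots,q-1$, each with $\nu$ *probes* and $\nu$ *markers*. All other agents are idle.

Utilities in cell $j$ have the form $(j+v)/q$ with $v\in[0,1]$, and we describe them by $v$. Put
$$h_j=4(q-1-j),\qquad\kappa_j=\frac{h_j+3}{h_j+1}\in(1,3].$$
The higher cells contain $h_j\nu$ users in total. Draw independent uniform bits $B_j$.

- A marker has a single option. It gives its two users $(\frac13,\frac13)$ if $B_j=0$, and $(0,1)$ if $B_j=1$.
- A probe mixes two options. With parameter $\theta\in[0,1]$, it gives its users $\big(\frac{1-\theta}6,\ \frac12+\frac{\kappa_j\theta}6\big)$.

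*The loss in one cell.* Let $R_j(v)$ count the users of cell $j$ above $v$. By (1),
$$D^2G_2=\frac1q\sum_j\int_0^1\big(h_j\nu+R_j(v)\big)^2dv .$$
By concavity and symmetry, the welfare can only increase if all probes of cell $j$ use their average parameter $\theta_j$.

Apart from the probes' high users themselves, $(h_j+B_j)\nu$ users lie above a point $v\in(\frac12,1)$. Apart from their low users, $(h_j+3-B_j)\nu$ users lie above a point $v\in(0,\frac16)$. The $j$-th integral is thus affine in $\theta_j$, with slope
$$\frac{\nu^2}6\big[\kappa_j(2h_j+1+2B_j)-(2h_j+7-2B_j)\big]=\frac{\nu^2}6(\kappa_j+1)(2B_j-1).$$
The optimal choice is $\theta_j=B_j$, and
$$\mathrm{OPT}-G_2(J)\ge\frac{\nu^2}{3qD^2}\sum_j|\theta_j-B_j|. \tag{12}$$

*Counting messages.* No probe sees a marker. For a fixed seed, the vector $(\theta_j)_j$ depends only on the message, so it takes at most $2^b$ values.

For each fixed value, the sum in (12) consists of $q$ independent terms in $[0,1]$, each with mean $1/2$. By Hoeffding's inequality and a union bound, the sum is at most $q/4$ with probability at most $2^be^{-q/8}\le1/2$. Since $D=2N$, the expected loss is at least
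$$\frac{\nu^2}{24D^2}\ge\frac{(n_r/N)^2}{1536\,q^2}.$$
Some choice of the bits therefore incurs at least this loss. $\square$
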